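# Scalable Online Scheduling for Distributed Machine Learning Jobs with Subadditive Training Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed of a distributed machine learning (ML) job depends on which devices it holds, and its length is seldom known before it ends. We study the online minimization of total weighted training time (flow time) for such jobs. Each job reveals on arrival its training rate on every set of devices, but not its length. Preemption and time-sharing are free. We prove three results. i) If the rates are monotone and subadditive, then for every $\varepsilon\in(0,1]$ a deterministic scheduler with speed $1+\varepsilon$ is $O(\varepsilon^{-3}\log(2/\varepsilon))$-competitive. The bound does not depend on the cluster or the jobs. We do not claim that this scheduler runs in polynomial time. ii) For fractionally subadditive rates, which capture co-location speedups, the ratio improves to $O(\varepsilon^{-2})$, and the scheduler is efficient given a placement oracle. iii) If jobs share machines with $R$ resource types, and each job has an integer number, at most $\gamma$, of workers per parameter server, then speed $O(R\gamma^2)$ gives ratio $O(\gamma)$.

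## 1 Introduction

Large models are trained on clusters that many jobs share. A training job is elastic: it can run on few devices or many, and its allocation can change while it runs. Its progress also depends on *locality*. In synchronous training every iteration waits for the slowest link, so a few devices in one machine may outperform many scattered ones.

Yu et al. [1] ask how to place such jobs online so that the overall training time is small. They model the gap between internal and external communication, and give an algorithm for a related objective, the total utility of the admitted jobs. Three difficulties stand in the way of a guarantee for training time itself.

First, every job must be served, and a small but persistent loss of throughput creates an unbounded backlog. Second, the number of epochs is hard to predict, so the scheduler should be *non-clairvoyant*: it should not use job lengths. Third, locality destroys diminishing returns. An added device can be useless to a job on another machine and valuable to the same job on this one. The known general theorems with near-unit speed rely on some form of diminishing returns.

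Even on one device, no non-clairvoyant scheduler is constant-competitive [3]. The accepted goal is a *scalable* scheduler, one that is $O_\varepsilon(1)$-competitive with speed $1+\varepsilon$ for every $\varepsilon>0$ [4]. Our main contribution is to show that this goal needs neither diminishing returns nor any assumption on the network. It suffices that each job's rate function $g$ is monotone and has no superlinear speedup:
$$g(S\cup T)\le g(S)+g(T).$$
Our results assume free preemption and time-sharing, and rate functions known on arrival.

- **Subadditive rates.** We give a deterministic non-clairvoyant scheduler that is $(1+\varepsilon)$-speed $O(\varepsilon^{-3}\log(2/\varepsilon))$-competitive for total weighted flow time (Theorem 6). Its running time is not claimed to be polynomial. To our knowledge, no constant ratio at any constant speed was known for this class, even with known job lengths and unlimited computation.

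- **An efficient scheduler for locality.** For fractionally subadditive rates, an explicit scheduler achieves ratio $O(\varepsilon^{-2})$ at the same speed (Theorem 7). It changes each job's set of devices only logarithmically often. Its placement oracle is a knapsack computation for the locality rule of [1] and for hierarchical networks, when each device hosts workers together with their parameter servers.

- **Shared machines.** The first two results give each device to one job at a time. Under the multi-resource constraints of [1], with an integer ratio at most $\gamma$ of workers to parameter servers, we obtain ratio $O(\gamma)$ at speed $O(R\gamma^2)$ (Theorem 8).

Two lemmas carry the main theorem. The first represents a subadditive job by one additive vector, at a cost in waiting time but almost none in capacity. The second shows that the configuration linear program (LP) for subadditive functions has integrality gap at most $1+3/N$ when every job has total mass at most $1/N$.

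Section 2 discusses earlier work, and Section 3 gives the model. Section 4 develops the algorithms and their guarantees. Section 5 treats shared machines, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Related Work

For ML clusters, Bao et al. [2] and Yu et al. [1] give primal-dual algorithms that maximize utility. They use job lengths, may reject jobs, and have ratios that grow logarithmically with the range of utility per unit of resource. They use no extra speed, so their bounds and ours are not directly comparable.

For flow time, scalable algorithms are known on one machine [4] and on unrelated machines, with job lengths [5], [6] and without [7]. Edmonds and Pruhs [8] handle unit-weight jobs on identical processors, even when the speedup curves are unknown and change over time. Im, Kulkarni and Munagala [9] introduced scheduling over general rate polytopes. Chen, Im and Petety [10] obtain clairvoyant scalable algorithms under substitutes conditions.

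Rates given by subadditive set functions were introduced by Fotakis, Matuschke and Papadigenopoulos [11], who study offline makespan. In the auction literature, Feige [12] bounds the integrality gap of the configuration LP for such functions by 2. We use his theorem, and his idea of covering a set by identically distributed random subsets. Comparing independent copies of a price vector is due to Feldman et al. [13] and is developed by Correa and Cristi [14]. Chawla and Dang [15] combine it with the minimax theorem, as we do. Those arguments lose a constant factor of value, which here would be a constant factor of speed. Our Lemmas 3 and 5 avoid that loss.

The closest results are those of Jäger, Lindermayr and Zondervan [16], [17]. They give a non-clairvoyant scalable algorithm for *support-submodular* polytopes, on which the maximum weighted rate is a submodular function of the set of jobs served. For a general polytope with $D$ constraints, they show that speed $O(\log D)$ suffices for a constant ratio and that speed $\Omega(\sqrt{\log D})$ is necessary. Our work relates to theirs in three ways.

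1. Locality violates support submodularity already with three devices (Section 3).
2. Their exactly balanced prices can be maintained online only on support-submodular polytopes. Our prices may exceed that balance by a multiple of each job's weight, and the excess is charged to the optimum, as in [6], [7].
3. We adopt their accounting by capped payments and their rule of maximizing income. Lemma 1 is a variant of their criterion.

The ordered list in Algorithm 1 and the shares in Algorithm 3 are adapted from SelfishMigrate [7].

## 3 System Model and Problem Formulation

**1) Modeling of learning jobs.** The cluster is a set $\mathcal M$ of $m$ devices, such as GPUs or containers. For a vector $f$ indexed by devices, write $f(S)=\sum_{e\in S}f_e$.

There are finitely many jobs. Job $i$ has an arrival time $a_i$, a weight $w_i>0$, a workload $V_i>0$ and a rate function $g_i:2^{\mathcal M}\to\mathbb R_+$. The function $g_i$ is monotone and subadditive, with $g_i(\emptyset)=0<g_i(\mathcal M)$. The scheduler learns $w_i$ and $g_i$ at time $a_i$. It learns $V_i$ only when the job completes.

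A monotone function $g$ is *fractionally subadditive* (XOS) if every set $S$ has a *supporting vector*. This is a vector $c\ge0$ that vanishes outside $S$ and satisfies $c(S)=g(S)$ and $c(T)\le g(T)$ for all $T$. XOS functions are subadditive. Approximating a subadditive function by an XOS function can lose a factor $\Omega(\log m)$ [18].

**2) Modeling of locality.** In [1], job $i$ has $\gamma_i$ workers per parameter server (PS). Take $\gamma_i$ to be an integer, and call $\gamma_i$ workers with one PS a *group*. The batch size limits the job to some number $G_i$ of groups. Each group trains at rate $\sigma_i^{\rm int}$ if the whole job lies on one machine, and at rate $\sigma_i^{\rm ext}\le\sigma_i^{\rm int}$ otherwise.

Suppose that device $e$ has room for $n_{ie}$ whole groups of job $i$. The best use of a set $S$ then gives
$$g_i(S)=\max_{X\in\mathcal X}\ \sigma_{iX}\min\{G_i,\ n_i(S\cap X)\}. \tag{1}$$
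Here $\mathcal X$ consists of the machines, with $\sigma_{iX}=\sigma_i^{\rm int}$, and the whole cluster, with $\sigma_{iX}=\sigma_i^{\rm ext}$. Racks or GPU generations can be added to $\mathcal X$.

The function (1) is XOS. To support a set $S$ of positive rate, take a maximizing $X$ and divide $g_i(S)$ over $S\cap X$ in proportion to $n_{ie}$.

For an example, let devices 1 and 2 share a machine, and let device 3 be elsewhere. Job 0 has $n_{0e}=1$, $G_0=2$, $\sigma_0^{\rm int}=1$ and $\sigma_0^{\rm ext}=1/2$. Job $j\in\{1,2\}$ fits only on device $j$, with rate 1. The job sets $\{0\}$, $\{0,1\}$, $\{0,2\}$ and $\{0,1,2\}$ have maximum total rates $2,2,2$ and $3$. This violates support submodularity.

**3) Resource constraint modeling.** An *allocation* gives the jobs pairwise disjoint sets $S_i$. The *rate region* $\mathcal P$ is the convex hull of the vectors $(g_i(S_i))_i$. Convex combinations represent time-sharing, as in Round Robin. Since any $S_i$ can be replaced by $\emptyset$, the region is downward closed in the nonnegative orthant.

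A schedule with speed $s$ chooses $y(t)\in\mathcal P$ measurably in continuous time. Job $i$ completes at the first time $C_i$ with $s\int_{a_i}^{C_i}y_i(t)\,dt=V_i$. It is *active* on $[a_i,C_i)$, and $y_i(t)=0$ at other times.

**4) Objective and problem statement.** Let $W(t)$ be the total weight of the active jobs. We minimize
$$\sum_i w_i(C_i-a_i)=\int W(t)\,dt .$$
Let ALG be the cost of our schedule. Let OPT be the infimum of the cost over all speed-1 schedules, chosen with full knowledge of the input. An algorithm is $c$-competitive if $\mathrm{ALG}\le c\cdot\mathrm{OPT}$ on every input.

## 4 Online Scheduling Algorithm Design

Throughout this section, $\varepsilon\in(0,1]$, $N=\lceil 30/\varepsilon\rceil$ and $\eta=1/N$.

### 4.1 Reformulation in Terms of Prices

Each active job has a price $\pi_i(t)>0$ per unit of work. Inactive jobs have price zero. We seek prices and rates with the following properties at all times, for constants $\beta,\rho,\Theta,\kappa>0$.

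- **(P1)** The price of a job never increases while it is active.
- **(P2)** $\pi_iy_i\le\beta w_i$ for every job, and $\sum_i\pi_iy_i\ge\rho W$.
- **(P3)** Every $z\in\mathcal P$ satisfies $\sum_i\pi_iz_i\le\Theta W+\kappa\sum_{i:z_i>0}w_i$.

Lemma 1 below turns these into a constant ratio at every speed above $\Theta/\rho$. So we need $\Theta$ and $\rho$ close to 1, but we can afford large $\beta$ and $\kappa$.

### 4.2 An Online Pricing Framework

The scheduler keeps the active jobs in a list. Each listed job spreads its weight over the devices as a *deposit* $b_i\in\mathbb R_+^{\mathcal M}$, with $b_i(\mathcal M)=w_i$. The *load* $L$ is the sum of the listed deposits. For parameters $K\ge\theta\ge1$, the *quote* of job $i$ at load $L$ is
$$Q_i(L)=\min_{S:\,g_i(S)>0}\frac{Kw_i+\theta L(S)}{g_i(S)}. \tag{2}$$

---
**Algorithm 1: Online scheduling with deposits.**

To *insert* an unlisted job $i$, record the current load as $L_i^0$ and set $\pi_i=Q_i(L_i^0)$. Choose a deposit $b_i$, and append $i$ to the end of the list.

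Whenever jobs arrive or complete:

1. Remove the completed jobs. Then insert the new jobs one at a time.
2. While some listed job has $\pi_i>(1+\eta)Q_i(L-b_i)$, remove it and insert it again.
3. Choose rates $y\in\mathcal P$, and keep them until the next arrival or completion.

---

We write $L_i^-$ for the sum of the deposits of the jobs currently ahead of $i$ in the list. On device $e$, job $i$ *occupies* the interval $[L^-_{ie},L^-_{ie}+b_{ie})$.

### 4.3 Determining the Deposits and Rates in Algorithm 1

**Case 1: Subadditive rates.** Set
$$k=\lceil N\ln N\rceil,\qquad K=2Nk+2,\qquad \theta=1+\eta. \tag{3}$$
A vector $f\in\mathbb R_+^{\mathcal M}$ of device prices *blocks* job $i$ if
$$\pi_i g_i(S)\le 2Nw_i+f(S)\quad\text{for all }S\subseteq\mathcal M. \tag{4}$$

By LP duality, the income required in (P2) is available if blocking a set of jobs costs about as much as their total weight. This would hold if every blocking vector lay above the intervals that the job occupies. For a subadditive job, however, a blocking vector may instead be very large on a few devices where the job deposited little. We therefore give extra credit to high prices. For $q>0$ and $p\ge0$, define
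$$\phi(q,p)=\Big(\frac pq\Big)^{\eta}\mathbf 1[q\le p],\qquad 
\Gamma(L,b,f)=\sum_{e}\int_{L_e}^{L_e+b_e}\phi(q,f_e)\,dq .$$
The extra credit is small in total, because
$$\int_0^\infty\phi(q,p)\,dq=\frac{p}{1-\eta}. \tag{5}$$

---
**Algorithm 2: Deposits and rates for subadditive jobs.**

*Deposit.* Choose $b_i\ge0$ with $b_i(\mathcal M)=w_i$ such that
$$\Gamma(L_i^0,b_i,f)\ge(1-\eta)w_i\quad\text{for every } f \text{ that blocks } i. \tag{6}$$

*Rates.* Use variables $x_{iS}\ge0$ for the active jobs, and write $\bar y_i=\sum_Sg_i(S)x_{iS}$. Maximize $\sum_i\pi_i\bar y_i$ subject to
$$\sum_i\sum_{S\ni e}x_{iS}\le1\quad\forall e,\qquad\qquad \sum_Sx_{iS}\le\frac1N\quad\forall i, \tag{7}$$
$$\pi_i\bar y_i\le Nw_i\quad\forall i. \tag{8}$$
Return $y=\frac{N}{N+3}\,\bar y$.

---

Lemma 3 shows that the deposit exists, and Lemma 5 shows that $y\in\mathcal P$. Condition (6) is semialgebraic in $b_i$, since $\eta=1/N$. For rational input, a deposit can therefore be found in finite time by quantifier elimination.

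**Case 2: XOS rates.** Set $K=\theta=1$. A *placement oracle* returns a set attaining (2), together with a supporting vector for that set.

---
**Algorithm 3: Deposits and rates for XOS jobs.**

*Deposit.* Obtain $S_i$ and $c_i$ from the oracle at load $L_i^0$. Set $b_{ie}=\pi_ic_{ie}-L^0_{ie}$ for $e\in S_i$, and $b_{ie}=0$ otherwise.

*Rates.* A device with $L_e=0$ is idle. Any other device serves job $i$ for the fraction of time
$$\xi_{ie}=\frac{(L^-_{ie}+b_{ie})^N-(L^-_{ie})^N}{L_e^N}.$$
Return $y_i=\pi_i^{-1}\sum_{e:L_e>0}\xi_{ie}(L^-_{ie}+b_{ie})$.

---

### 4.4 Theoretical Performance Analysis

The first two lemmas concern the framework and are proved in Appendix A.

**Lemma 1 (Price criterion).** *For any rate region, a speed-$s$ schedule that satisfies (P1)–(P3) with $s\rho>\Theta$ completes all jobs and has*
$$\mathrm{ALG}\le\frac{s\beta+\kappa}{s\rho-\Theta}\,\mathrm{OPT}.$$

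**Lemma 2 (List invariants).** *For any choice of deposits, Algorithm 1 has the following properties.*

*(a) (P1) holds, and job $i$ is reinserted at most $\log_{1+\eta}(W(a_i)/w_i)$ times.*

*(b) After Step 2, (P3) holds with $\Theta=(1+\eta)\theta$ and $\kappa=(1+\eta)K$.*

*(c) $L_i^-\le L_i^0$ for every listed job, and the occupied intervals on device $e$ partition $[0,L_e)$.*

The next three lemmas concern monotone subadditive rates and are proved in Appendices B–D.

**Lemma 3 (Deposit).** *With the parameters (3), for every load $L_i^0\ge0$ and the price $\pi_i=Q_i(L_i^0)$, a deposit satisfying (6) exists.*

**Lemma 4 (Income).** *The LP in Algorithm 2 always has value at least $(1-\eta)^3W$.*

**Lemma 5 (Rounding).** *For every integer $N\ge1$ and every $x\ge0$ satisfying (7), the vector $\frac N{N+3}\bar y$ lies in $\mathcal P$.*

**Theorem 6 (Subadditive rates).** *Suppose that all rate functions are monotone and subadditive. For every $\varepsilon\in(0,1]$, Algorithms 1 and 2 form a deterministic non-clairvoyant scheduler that, with speed $1+\varepsilon$, is $O(\varepsilon^{-3}\log(2/\varepsilon))$-competitive for total weighted flow time.*

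*Proof.* The scheduler never reads a workload. It is well defined by Lemmas 2(a), 3 and 5. By (8) and Lemma 4, (P2) holds with $\beta=N$ and
$$\rho=(1-\eta)^3\frac N{N+3}\ge(1-3\eta)^2\ge1-6\eta .$$
By Lemma 2, (P1) holds, and (P3) holds with $\Theta=(1+\eta)^2\le1+3\eta$ and $\kappa\le2K$. For $s=1+\varepsilon\le2$, we get $s\rho-\Theta\ge\varepsilon-15\eta\ge\varepsilon/2$. Lemma 1 bounds the ratio by $4(N+K)/\varepsilon$, and $K=O(N^2\log N)$. ∎

**Theorem 7 (XOS rates).** *Suppose that all rate functions are XOS. For every $\varepsilon\in(0,1]$, Algorithms 1 and 3 form a deterministic non-clairvoyant scheduler that, with speed $1+\varepsilon$, is $O(\varepsilon^{-2})$-competitive for total weighted flow time. Moreover:*

*(a) Job $i$ uses only devices in $S_i$, and this set changes $O(\varepsilon^{-1}\log(W(a_i)/w_i))$ times.*

*(b) The number of oracle calls and arithmetic operations is polynomial in $m$, the number of jobs, $1/\varepsilon$ and $\log(\max_iw_i/\min_iw_i)$.*

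*(c) For the rates (1), an oracle call takes $O(|\mathcal X|\,m\,G_i)$ operations.*

The proof is in Appendix E. Unrelated machines are the special case $g_i(S)=\max_{e\in S}\sigma_{ie}$, where Theorem 7 matches the guarantee of [7].

**Remark (On the hypotheses).** Extra speed is necessary by [3]. Subadditivity cannot simply be dropped either. The lower bound of [17, Theorem 3(ii)] holds for polytopes $\{y\ge0:By\le1\}$ with $B$ a binary matrix of $D$ rows. Let $T$ be a common multiple of all nonzero determinants of binary matrices of order at most $D$. Replace row $r$ by a set $\mathcal M_r$ of $T$ devices, and put
$$g_i(S)=\min_{r:B_{ri}=1}|S\cap\mathcal M_r|/T.$$
Every allocation gives a point of the polytope, and every vertex is attained, so $\mathcal P$ equals the polytope. Hence, for arbitrary monotone rates, no constant speed gives a constant ratio, even with known job lengths.

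## 5 Machines Shared Across Several Resource Types

We now use the placement constraints of [1], still in continuous time and with time-sharing. Each machine has its own capacities for $R$ resource types. Each worker and each PS has a nonzero, job-dependent demand vector. The members of a group may lie on different machines.

A *placement* $P$ of job $i$ is a collection of at most $G_i$ placed groups that fits in the empty cluster. We assume that every job has a nonempty placement. The rate is $g_i(P)=\sigma_i^{\rm int}|P|$ if $P$ lies on one machine, and $g_i(P)=\sigma_i^{\rm ext}|P|$ otherwise, where $\sigma_i^{\rm int}\ge\sigma_i^{\rm ext}>0$. An allocation consists of one placement per job, possibly empty, such that all capacities are respected jointly. The rate region and OPT are defined from these allocations as before.

Workers and PSs are now complements, so Theorem 6 does not apply. The framework still gives a bound independent of the number of machines and of the bandwidths.

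**Theorem 8 (Shared machines).** *Suppose that every $\gamma_i$ is a positive integer at most a known bound $\gamma$, and let $d=\gamma+1$. There is a deterministic non-clairvoyant scheduler that, with speed $192Rd^2$, is $(24d+12)$-competitive for total weighted flow time.*

The proof is in Appendix F. We make no claim about the running time.

## 6 Conclusion

When devices can be time-shared and rates are known, monotone and subadditive, an arbitrarily small speed advantage gives a constant competitive ratio for total weighted training time. This requires no knowledge of job lengths and no assumption on the network. For the locality rates (1), the scheduler is explicit and runs in time polynomial in the cluster size, the number of jobs and the batch sizes. It remains open whether Theorem 6 can be achieved with polynomially many oracle calls, and whether its ratio can be lowered to $O(\varepsilon^{-2})$.

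## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $p_i=s\int\pi_i(t)y_i(t)\,dt$ be the total payment of job $i$. By (P1), $p_i\le\pi_i(a_i)V_i$. By (P2),
$$s\rho\,\mathrm{ALG}\le\sum_ip_i<\infty, \tag{9}$$
so all jobs complete.

Fix $t\ge a_i$. By (P2), the job pays at most $s\beta w_i(t-a_i)$ before time $t$. By (P1), it pays at most $\pi_i(t)V_i$ afterwards. Thus
$$p_i\le s\beta w_i(t-a_i)+\pi_i(t)V_i .$$

Let $y^*$ be a speed-1 schedule with completion times $C_i^*$ and finite cost $F^*$. Average the last inequality with the probability density $y_i^*(t)/V_i$ on $[a_i,C_i^*]$. This gives
$$p_i\le s\beta w_i(C_i^*-a_i)+\int\pi_i(t)y_i^*(t)\,dt .$$
Sum over $i$ and apply (P3) to $z=y^*(t)$. Every job with $y_i^*(t)>0$ is active in $y^*$, so
$$\sum_ip_i\le(s\beta+\kappa)F^*+\Theta\,\mathrm{ALG}.$$
Combine this with (9), and take the infimum over $y^*$. ∎

*Proof of Lemma 2.* (a) A price changes only on reinsertion, when it falls by a factor greater than $1+\eta$. Every quote of job $i$ is at least $Kw_i/g_i(\mathcal M)$. Taking $S=\mathcal M$ in (2) and using $\theta\le K$, its first quote is at most $KW(a_i)/g_i(\mathcal M)$. This bounds the number of reinsertions and shows that Step 2 terminates.

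(b) After Step 2, every active job and every set $S$ satisfy
$$\pi_ig_i(S)\le(1+\eta)\big(Kw_i+\theta L(S)\big).$$
Write $z$ as an average of allocations. For each of them, sum this inequality over the active jobs with $z_i>0$. Their sets are disjoint and $L(\mathcal M)=W$, so averaging gives (P3).

(c) Jobs enter the list only at its end, and a deposit does not change while its job stays listed. So after $i$ is inserted, the deposits ahead of it can only disappear. The partition property follows from the definition of $L_i^-$. ∎

## Appendix B: Proof of Lemma 3

We drop the index $i$ and write $L$ for $L_i^0$. Let $\Delta=\{b\ge0:b(\mathcal M)=w\}$.

**Step 1: A deposit against a known distribution.** Let $f$ be a random blocking vector that takes finitely many values. We find $b\in\Delta$ with $\mathbb E\,\Gamma(L,b,f)\ge(1-\eta)w$.

The function $\psi_e(q)=\mathbb E\,\phi(q,f_e)$ is nonincreasing and vanishes for large $q$. Define
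$$q_e=\inf\{q>L_e:\ \psi_e(q)\le1-\eta\}.$$
Then $\psi_e>1-\eta$ on $(L_e,q_e)$, and $\psi_e\le1-\eta$ on $(q_e,\infty)$. It suffices to prove
$$\sum_e(q_e-L_e)\ge w. \tag{10}$$
Indeed, (10) gives some $b\in\Delta$ with $b_e\le q_e-L_e$ for all $e$, and for this $b$,
$$\mathbb E\,\Gamma(L,b,f)=\sum_e\int_{L_e}^{L_e+b_e}\psi_e(q)\,dq\ge(1-\eta)w .$$

Let $x>q>q_e$. On the event $f_e\ge x$ we have $\phi(q,f_e)\ge(x/q)^\eta$. Apply Markov's inequality and let $q$ decrease to $q_e$. We obtain
$$\Pr[f_e\ge x]\le(1-\eta)(q_e/x)^\eta\qquad\text{for all }x>q_e .$$
This also holds when $q_e=0$.

Let $f^1,\dots,f^k$ be independent copies of $f$, and put $\hat f_e=\min_\ell f^\ell_e$. By (3), $k\eta\ge\ln N\ge2$ and $(1-\eta)^k\le\eta$. Hence
$$\mathbb E\hat f_e\le q_e+(1-\eta)^k\int_{q_e}^\infty\Big(\frac{q_e}x\Big)^{k\eta}dx
=q_e\Big(1+\frac{(1-\eta)^k}{k\eta-1}\Big)\le\theta q_e . \tag{11}$$

Let $S$ attain the minimum in (2). Partition it into $S^1,\dots,S^k$ by assigning each device $e$ to an index $\ell$ with $f_e^\ell=\hat f_e$. Each $f^\ell$ blocks the job. Subadditivity and (4) therefore give
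$$Kw+\theta L(S)=\pi g(S)\le\sum_{\ell=1}^k\pi g(S^\ell)\le2Nkw+\hat f(S).$$
Take expectations, and use (11) and $K=2Nk+2$. This yields $\theta\sum_{e\in S}(q_e-L_e)\ge2w$. Since $\theta\le2$ and $q_e\ge L_e$ for all $e$, (10) follows.

**Step 2: One deposit against all blocking vectors.** The function $\phi(\cdot,p)$ is integrable and nonincreasing. So $\Gamma(L,b,f)$ is continuous and concave in $b$.

Fix a nonempty finite set $\mathcal F$ of blocking vectors. The map $(b,\mu)\mapsto\mathbb E_{f\sim\mu}\Gamma(L,b,f)$ is continuous, concave in $b\in\Delta$, and linear in the distribution $\mu$ on $\mathcal F$. Both domains are compact and convex. By the minimax theorem [19] and Step 1,
$$\max_{b\in\Delta}\min_{f\in\mathcal F}\Gamma(L,b,f)=\min_\mu\max_{b\in\Delta}\mathbb E_{f\sim\mu}\Gamma(L,b,f)\ge(1-\eta)w .$$
Thus the closed sets $\{b\in\Delta:\Gamma(L,b,f)\ge(1-\eta)w\}$, one for each blocking vector $f$, have the finite intersection property. Since $\Delta$ is compact, they have a common point. ∎

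## Appendix C: Proof of Lemma 4

We first show that every $f\ge0$ satisfies
$$\sum_{i\text{ active and blocked by }f}w_i\le\frac{f(\mathcal M)}{(1-\eta)^2}. \tag{12}$$
A job's price and deposit have not changed since its last insertion, so (6) applies to each blocked job. The function $\Gamma$ is nonincreasing in its first argument. By Lemma 2(c),
$$(1-\eta)w_i\le\Gamma(L_i^0,b_i,f)\le\Gamma(L_i^-,b_i,f).$$
The last term integrates $\phi$ over the intervals that job $i$ occupies. These intervals are disjoint for different jobs. Summing over the blocked jobs and using (5) proves (12).

The LP in Algorithm 2 is feasible and bounded. Its dual has variables $f_e,u_i,\lambda_i\ge0$, and reads
$$\text{minimize}\quad f(\mathcal M)+\sum_i\Big(\frac{u_i}N+Nw_i\lambda_i\Big)$$
$$\text{subject to}\quad(1-\lambda_i)\pi_ig_i(S)\le u_i+f(S)\quad\forall i,S .$$

Consider any feasible dual solution. A job with $u_i\ge Nw_i$ or $\lambda_i\ge\eta$ contributes at least $w_i$ to the sum in the objective. Every other job satisfies, for all $S$,
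$$\pi_ig_i(S)\le\frac{Nw_i+f(S)}{1-\eta}\le2Nw_i+\frac{f(S)}{1-\eta},$$
so it is blocked by $f/(1-\eta)$. By (12), $f(\mathcal M)$ is at least $(1-\eta)^3$ times the total weight of these other jobs. The dual objective is therefore at least $(1-\eta)^3W$. Strong duality completes the proof. ∎

## Appendix D: Proof of Lemma 5

We use the following theorem of Feige [12]. Let the functions $v_i$ be monotone and subadditive, with $v_i(\emptyset)=0$. Let $Z$ be the maximum of $\sum_iv_i(S_i)$ over allocations. If random sets $T_i$ satisfy $\sum_i\Pr[e\in T_i]\le1$ for every $e$, then $\sum_i\mathbb E\,v_i(T_i)\le2Z$.

The region $\mathcal P$ is compact, convex and downward closed. Any nonnegative point outside it is therefore separated from it by a nonnegative linear functional. So fix $\alpha\ge0$, put $v_i=\alpha_ig_i$, and define $Z$ as above. It suffices to prove
$$N\sum_i\alpha_i\bar y_i\le(N+3)Z. \tag{13}$$

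**A random allocation.** Each job independently requests a set $U_i$. It chooses each nonempty $S$ with probability $Nx_{iS}$, and $\emptyset$ with the remaining probability. By (7), this is well defined, and each device receives at most $N$ requests in expectation.

Give each requested device to a uniformly random requester, independently across devices. Let $O_i$ be the set that job $i$ obtains. These sets are disjoint, so $\sum_i\mathbb E\,v_i(O_i)\le Z$.

**Covering a request.** Fix $i$ and let $r=N+1$. Independently of $U_i$, draw $r$ independent copies of the requests of all other jobs. Let $Y_e^\ell$ be the number of requests for $e$ in copy $\ell$, and let $Y_e=\sum_\ell Y_e^\ell$.

For each device $e$, take a circle of circumference 1. Lay $r$ arcs end to end around it, where arc $\ell$ has length $1/(1+Y_e^\ell)\le1$. The arcs may wrap around. Choose a uniform point on each circle, independently of everything else. Let $O^\ell$ consist of the devices in $U_i$ whose point lies in arc $\ell$, and let $T_i=U_i\setminus\bigcup_\ell O^\ell$.

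Given all the requests, the devices $e\in U_i$ belong to $O^\ell$ independently, with probabilities $1/(1+Y_e^\ell)$. Hence each $O^\ell$ has the same distribution as $O_i$. By subadditivity,
$$\mathbb E\,v_i(U_i)\le r\,\mathbb E\,v_i(O_i)+\mathbb E\,v_i(T_i). \tag{14}$$

**The uncovered part.** By the Cauchy–Schwarz inequality, the arcs for $e$ have total length at least $r^2/(r+Y_e)$. Since $r^2=r+rN$, the uncovered length is at most
$$\Big(1-\frac{r^2}{r+Y_e}\Big)^+=\frac{(Y_e-rN)^+}{r+Y_e}\le\frac{(Y_e-rN)^+}{r^2}.$$
The variable $Y_e$ is a sum of independent Bernoulli variables, with mean at most $rN$. Therefore
$$\mathbb E(Y_e-rN)^+\le\mathbb E|Y_e-\mathbb EY_e|\le\sqrt{rN}\le r .$$
So the point for $e$ is uncovered with probability at most $1/r\le1/N$, and this event is independent of $U_i$. It follows that
$$\sum_i\Pr[e\in T_i]\le\frac1N\sum_i\Pr[e\in U_i]\le1 .$$

Feige's theorem now gives $\sum_i\mathbb E\,v_i(T_i)\le2Z$. Finally, $\mathbb E\,v_i(U_i)=N\alpha_i\bar y_i$. Summing (14) over $i$ proves (13). ∎

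## Appendix E: Proof of Theorem 7

**The deposits are valid.** At insertion, $\pi_ic_i(S_i)=w_i+L_i^0(S_i)$, so $b_i(\mathcal M)=w_i$. For $e\in S_i$, the supporting property and (2) give
$$\pi_ic_i(S_i\setminus\{e\})\le\pi_ig_i(S_i\setminus\{e\})\le w_i+L_i^0(S_i\setminus\{e\}).$$
Subtracting this from the equality gives $b_{ie}\ge0$.

**The rates are feasible.** Put $\xi_{ie}=0$ on idle devices. By Lemma 2(c), the shares on every other device sum to 1. Assign each device $e$ to job $i$ with probability $\xi_{ie}$. By the supporting property, the expected rate of job $i$ is at least $\sum_ec_{ie}\xi_{ie}$, however the devices are correlated.

If $\xi_{ie}>0$, then $b_{ie}>0$, so $e\in S_i$ and
$$\pi_ic_{ie}=L^0_{ie}+b_{ie}\ge L^-_{ie}+b_{ie}.$$
The expected rate is thus at least $y_i$, and $y\in\mathcal P$ by downward closure.

**The competitive ratio.** The mean value theorem gives $\xi_{ie}\le Nb_{ie}/L_e$ when $L_e>0$. Since $L^-_{ie}+b_{ie}\le L_e$, we get $\pi_iy_i\le Nw_i$. On each such device,
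$$\sum_i\xi_{ie}(L^-_{ie}+b_{ie})\ge\int_0^{L_e}q\,\frac{Nq^{N-1}}{L_e^N}\,dq=\frac N{N+1}L_e .$$
So (P2) holds with $\beta=N$ and $\rho=1-\eta$. Lemma 2 gives (P1), and (P3) with $\Theta=\kappa=1+\eta$. At speed $s=1+\varepsilon$ we have $s\rho-\Theta\ge\varepsilon-3\eta\ge\varepsilon/2$. By Lemma 1, the ratio is at most $4(N+1)/\varepsilon=O(\varepsilon^{-2})$.

**The running time.** Lemma 2(a) bounds the number of reinsertions, which proves (a). Each test of the loop in Step 2 needs one oracle call per active job, and the rates are given by explicit formulas. This proves (b).

For (c), fix $X\in\mathcal X$ with $\sigma_{iX}>0$. The knapsack dynamic program finds, for all $1\le j\le G_i$, a set $S\subseteq X$ of minimum load with $n_i(S)\ge j$, whenever one exists. This takes $O(mG_i)$ operations. The set that minimizes $(w_i+L(S))/(\sigma_{iX}j)$ over all $X$ and $j$ attains (2). Section 3 gives its supporting vector. ∎

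## Appendix F: Proof of Theorem 8

**Sizes.** Vectors are now indexed by the set $\mathcal H$ of machines. The *size* $\zeta_{\ell h}\in[0,1]$ of a placed group $\ell$ on machine $h$ is the largest fraction of any resource of $h$ that the group uses. A group *touches* the machines on which its size is positive. There are between 1 and $d$ of these. Write $\zeta(P)=\sum_{\ell\in P}\zeta_\ell$. We use three facts.

- In any allocation, the total size on each machine is at most $R$.
- Groups of total size at most 1 on each machine fit together.
- If $P$ has rate $\sigma|P|$, then every $P'\subseteq P$ has rate at least $\sigma|P'|$.

**Prices.** Run Algorithm 1 with $\eta=1$ and the quote
$$Q_i(L)=\min_{P\ne\emptyset}\frac{6Rw_i+L\cdot\zeta(P)}{g_i(P)} .$$
The quotes of each job are bounded away from zero, so Step 2 terminates. Property (P1) and Lemma 2(c) hold as before. After Step 2, $\pi_ig_i(P)\le12Rw_i+2L\cdot\zeta(P)$ for every $P$. Summing over an allocation, as in Lemma 2(b), gives (P3) with $\Theta=2R$ and $\kappa=12R$.

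**Deposits.** Let $P$ attain the quote at insertion, with rate $\sigma|P|$. For $\ell\in P$, put $\delta_\ell=\pi_i\sigma-L_i^0\cdot\zeta_\ell$. These numbers sum to $6Rw_i$. Comparing $P$ with $P\setminus\{\ell\}$, as in Appendix E, shows that $\delta_\ell\ge0$. Each group $\ell$ spreads the amount $\delta_\ell/(6R)$ equally over the machines it touches. The sum of these contributions is $b_i$.

Say now that $f$ blocks $i$ if $\pi_ig_i(P')\le2Rw_i+f\cdot\zeta(P')$ for all placements $P'$. Given such an $f$, let $P'$ consist of the groups of $P$ that touch only machines with $f_h\le L^0_{ih}+b_{ih}$. Then
$$\pi_i\sigma|P'|\le2Rw_i+(L_i^0+b_i)\cdot\zeta(P')\le3Rw_i+L_i^0\cdot\zeta(P').$$
So $\sum_{\ell\in P'}\delta_\ell\le3Rw_i$, and the groups outside $P'$ deposit at least $w_i/2$ in total.

Each of those groups puts at least a $1/d$ fraction of its amount on a machine with $L^0_{ih}+b_{ih}<f_h$. On such a machine, the interval occupied by job $i$ lies in $[0,f_h)$. The intervals of different jobs are disjoint. Hence the jobs blocked by $f$ have total weight at most $2d\,f(\mathcal H)$.

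**Income.** With $x\ge0$ and $\bar y_i=\sum_Pg_i(P)x_{iP}$, maximize $\sum_i\pi_i\bar y_i$ over the active jobs, subject to
$$\sum_{i,P}\zeta_h(P)x_{iP}\le R\quad\forall h,\qquad\sum_Px_{iP}\le1\quad\forall i,\qquad\pi_i\bar y_i\le2Rw_i\quad\forall i .$$
The dual minimizes $Rf(\mathcal H)+\sum_i(u_i+2Rw_i\lambda_i)$ over $f,u,\lambda\ge0$, subject to $(1-\lambda_i)\pi_ig_i(P)\le u_i+f\cdot\zeta(P)$.

A job with $u_i\ge Rw_i$ or $\lambda_i\ge1/2$ contributes at least $Rw_i$. All other jobs are blocked by $2f$, so their total weight is at most $4d\,f(\mathcal H)$. The LP therefore has value at least $RW/(4d)$.

**Rounding.** We use the alteration rule of [20]. Each job independently draws a placement with probabilities $x_{iP}$, taking the empty placement with the remaining probability. It keeps each drawn group independently with probability $p=1/(8Rd)$. Then delete a kept group $\ell$ if, on some machine $h$ that it touches, the kept groups of size at least $\zeta_{\ell h}$ have total size above 1. All deletions are made simultaneously.

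On each machine, the smallest surviving group that touches it passed this test. So the survivors have total size at most 1 there, and they form an allocation.

If $\ell$ is deleted because of $h$, then the other kept groups have total size above $1/2$ on $h$. This is immediate if $\zeta_{\ell h}\le1/2$. Otherwise, some other kept group has size at least $\zeta_{\ell h}>1/2$.

Condition on the placement containing $\ell$ being drawn and on $\ell$ being kept. The other kept groups have expected total size at most $2Rp$ on $h$: at most $Rp$ from the same job, and at most $Rp$ from the rest. By Markov's inequality and a union bound, $\ell$ is deleted with probability at most $4Rpd=1/2$. Thus every drawn group survives with probability at least $1/(16Rd)$. By the third fact above and downward closure, $y=\bar y/(16Rd)$ lies in the rate region.

The scheduler uses these rates $y$. They satisfy (P2) with $\beta=1/(8d)$ and $\rho=1/(64d^2)$. At speed $s=192Rd^2$, Lemma 1 gives the ratio
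$$\frac{24Rd+12R}{3R-2R}=24d+12. \qquad ∎$$
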